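# A Short Proof of Asymptotic Normality for Regression Discontinuity Designs Under Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the central limit theorem of Dal Torrione, Arduini and Forastiere for the distance-based estimator in Regression Discontinuity Designs under network interference. Outside one negligible event, two units close to their treatment boundaries are close because of the same scores, and their distances are equal. One integral formula based on this fact yields identification, the bias and the variance. Normality follows from an elementary characteristic function bound, under weaker moment and network conditions than in the original theorem. The argument also corrects one covariance term in the printed limiting variance, and a counterexample shows that the correction is necessary.

**Keywords:** Regression discontinuity, interference, local polynomials, dependency graphs, central limit theorem.

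## 1 Introduction

A Regression Discontinuity Design (RDD) compares units whose scores lie just above and just below an eligibility cutoff. When a unit's outcome also responds to its neighbors' treatments, several scores matter at once. Dal Torrione, Arduini and Forastiere (2024), henceforth DAF, show that the cutoff is then replaced by a piecewise linear boundary of some codimension $s$. Their main result, Theorem 2, concerns local linear regression on the distance to this boundary. It states that the estimator is asymptotically normal at rate $\sqrt{n_\phi h^s}$, where $n_\phi$ is the number of comparable units and $h$ is the bandwidth, and it gives the bias and variance.

Their proof covers a neighborhood of the boundary by overlapping tubes and carries this decomposition through three lemmas on sample matrices. The covariance between units requires a second geometric argument, which compares intersections of Euclidean and Chebyshev tubes. Normality is then deduced from a Wasserstein bound quoted from Leung (2020). That bound involves fourth moments of the outcome, third moments of the degrees, and counts of walks of length three.

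This paper replaces the geometry by a count. A unit within distance $h$ of its boundary has at least $s$ relevant scores within $h$ of the cutoff. Among the scores relevant to a given pair of units, finding $s+1$ that close has probability $O(h^{s+1})$. Outside this event the kernel weights obey an exact identity, and integrating it gives every limit needed, for one unit or two (Lemma 1). The only other ingredient is a normal approximation with a proof of a few lines (Lemma 2). We use no result of DAF. The proof covers every exposure mapping, codimension and polynomial order. It needs only third moments of the outcome and second moments of the degrees, and no condition on walks.

One part of the printed theorem cannot be proved, because it is false. Its limiting variance counts covariances between units on prescribed sides of their boundaries even when the units cannot occupy those sides together. We prove the corrected formula. Nothing changes for direct effects, and for indirect effects under the usual exposure mappings one term is deleted. Section 5.3 gives the counterexample and a full comparison of the two statements.

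The closest earlier work is DAF itself. The framework, the description of the boundary by faces and the expansion around a population projection are theirs. They also bound tube overlaps by $O(h^{s+1})$, compute distances by coordinatewise projection for the sum-of-treated mapping, and explain that shared scores produce shared distances. Our contribution is the single pointwise identity that replaces the tube arguments and records which side each unit is on. Cattaneo, Titiunik and Yu (2025) review distance-based methods for bivariate scores, whose theory relies on geometric measure theory. Chen and Gao (2025) obtain codimension-dependent rates for integrals over submanifolds, and Noack, Olma and Rothe (2026) treat univariate RDDs with clustered data. Lemma 2 is not new: it applies the method of Tikhomirov (1980) to the decomposition of Barbour, Karoński and Ruciński (1989), a combination also used by Eichelsbacher and Rednoß (2021).

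Section 2 shows the idea in an example, and Section 3 sets up the framework. Sections 4 and 5 state the identification and estimation results, and Section 6 concludes. All proofs are in the Appendix.

## 2 Motivating Example

In the PROGRESA application of DAF, a child's enrollment may depend on whether the child's peers qualify for a cash transfer. Consider three mutual peers with scores $X_1,X_2,X_3$ and cutoff zero. Among ineligible children, compare having at least one eligible peer with having none.

Discard the event that two scores lie in $[-h,h]$, which has probability $O(h^2)$. If child 1 enters the estimation window, then the only score in $[-h,h]$ is $X_2$ or $X_3$. If child 2 enters it, that score is $X_1$ or $X_3$. Hence, if both enter, it is $X_3$, and both children are at distance exactly $|X_3|$ from their boundaries. They are also on the same side, determined by the sign of $X_3$. The common distance makes the variance easy to compute. The common side shows that there is no leading covariance between the two regressions.

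## 3 Framework

### 3.1 Interference and Effective Treatments

Unit $i$ has a score $X_i$ in a compact interval $\mathcal X$, with the cutoff $0$ in its interior, and treatment $D_i=\mathbf 1(X_i\ge0)$. It has an interference set $\mathcal S_i$ and an exposure $G_i$, which is a function of the treatments in $\mathcal S_i$. The observed outcome is $Y_i=Y_i(D_i,G_i)$. Write $J_i=\{i\}\cup\mathcal S_i$ and $\mathbf X_i=(X_z)_{z\in J_i}$.

Fix a stratum $\mathcal V$ of $n_\phi$ units with the same value $q=|J_i|$ and, after ordering neighbors, the same exposure mapping. Fix two distinct attainable effective treatments, $(d,g)$ and $(d',g')$. We call them the *sides* $+$ and $-$, identify them with $\pm1$, and let $a,b$ range over them. Sums over units run over $\mathcal V$.

For a treatment pattern $\pi\in\{0,1\}^J$ with $J\supseteq J_i$, let $A_i(\pi)$ be the side on which $\pi$ places unit $i$. Set $A_i(\pi)=0$ if it is on neither. The realized side is $A_i$, and $I_{ia}=\mathbf 1(A_i=a)$.

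### 3.2 Effective Treatment Boundaries

Let $\pi^F$ be $\pi$ with the entries in $F$ reversed. A set $F\subseteq J_i$ *switches $i$ at $\pi$* if $A_i(\pi)A_i(\pi^F)=-1$. Define orthants and faces by
$$
O(\pi)=\{x\in\mathcal X^J:\mathbf 1(x_z\ge0)=\pi_z\text{ for all }z\},\qquad
\ell(\pi,F)=\{x\in\overline{O(\pi)}:x_F=0\}.
$$
The boundary $\mathcal B_i\subset\mathcal X^{J_i}$ is the intersection of the closures of the score regions $\{A_i=+\}$ and $\{A_i=-\}$. Each region is a union of orthants, and $\overline{O(\pi)}\cap\overline{O(\pi^F)}=\ell(\pi,F)$. Hence $\mathcal B_i$ is the union of the faces $\ell(\pi,F)$ for which $F$ switches $i$ at $\pi$. Its codimension $s\ge1$ is the smallest size of a switching set. Let $T_i$ be the Euclidean distance from $\mathbf X_i$ to $\mathcal B_i$. We regard $T_i$ and $I_{ia}$ also as functions of the scores.

For two units, possibly equal, put $J=J_i\cup J_j$. Let $\mathcal P_{ij}^{ab}$ be the set of pairs $(\pi,F)$, with $\pi\in\{0,1\}^J$, such that
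$$
A_i(\pi)=a,\qquad A_j(\pi)=b,\qquad |F|=s,\qquad F\text{ switches both }i\text{ and }j\text{ at }\pi .
$$
The *oriented joint boundary* is
$$
\mathcal B_{ij}^{ab}=\bigcup_{(\pi,F)\in\mathcal P_{ij}^{ab}}\ell(\pi,F).
$$

Integrals over boundaries in $\mathcal X^J$ use $(|J|-s)$-dimensional Hausdorff measure. On a face with $|F|=s$ this is Lebesgue measure in the remaining coordinates, or a unit mass if none remain. A set on which $s+1$ coordinates vanish is null. In particular, $\mathcal B_{ii}^{aa}=\mathcal B_i$ up to a null set.

### 3.3 Data Generating Process and Causal Estimand

The network is nonrandom, and limits are taken along a sequence of networks.

**Assumption 1 (Homogeneity).** The density $f$ of $\mathbf X_i$ and the functions $m_a(x)=\mathbb E[Y_i(a)\mid\mathbf X_i=x]$ are the same for all units of the stratum, throughout the sequence.

Writing $\mathcal B$ for the common boundary, the boundary average causal effect is
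$$
\tau=\bar m_+-\bar m_-,\qquad \bar m_a=\frac1{\bar f}\int_{\mathcal B}m_af,\qquad \bar f=\int_{\mathcal B}f .
$$

## 4 Identification

**Assumption 2 (Identification).** The functions $f$, $m_+$ and $m_-$ are continuous on $\mathcal X^q$, and $f>0$ on $\mathcal B$.

Let $v_s$ be the volume of the part of the unit ball of $\mathbb R^s$ in one orthant. Let $\lambda$ be the measure on $[0,1]$ with $\lambda([0,u])=v_su^s$. A *window function* is a bounded measurable function on $[0,\infty)$ that vanishes on $(1,\infty)$.

**Theorem 1 (Identification).** *Under Assumptions 1 and 2, for every window function $k$, as $h\to0$,*
$$
h^{-s}\,\mathbb E[I_{ia}k(T_i/h)]\to\bar f\int k\,d\lambda,\qquad
h^{-s}\,\mathbb E[I_{ia}k(T_i/h)Y_i]\to\bar f\,\bar m_a\int k\,d\lambda. \tag{1}
$$
*In particular,*
$$
\tau=\lim_{h\to0}\big(\mathbb E[Y_i\mid A_i=+,\,T_i\le h]-\mathbb E[Y_i\mid A_i=-,\,T_i\le h]\big).
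$$

*Proof.* See Appendix A.2.

The last statement is Theorem 1 of DAF.

## 5 Estimation

### 5.1 Distance-based Estimator

Fix a polynomial order $p$. Let $r(u)=(1,u,\dots,u^p)^\top$, $e_1=r(0)$, $U_i=T_i/h$ and $n_h=n_\phi h^s$. The kernel $K$ is a nonnegative window function that is positive on $[0,1)$. For variables $Z_i$, write
$$
\langle Z\rangle_a=\frac1{n_h}\sum_iI_{ia}K(U_i)\,r(U_i)Z_i .
$$
The estimator is the difference between the intercepts of two weighted least squares fits:
$$
\hat\tau=\sum_a a\,e_1^\top\hat\Gamma_a^{-1}\langle Y\rangle_a,\qquad \hat\Gamma_a=\langle r(U)^\top\rangle_a .
$$
It may be defined arbitrarily when a matrix $\hat\Gamma_a$ is singular.

### 5.2 Asymptotic Theory

**Assumptions.** The data of unit $i$ are $\mathbf X_i$ and its potential outcomes. They have a dependency graph on $\mathcal V$: the data of two disjoint sets of units are independent whenever no edge joins the sets. Let $N_i$ consist of $i$ and the units adjacent to it in this graph.

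**Assumption 3 (Local dependence).** $\sum_i|N_i|^2=O(n_\phi)$.

**Assumption 4 (Estimation regularity).** For some $h_0>0$ with $[-h_0,h_0]\subset\mathcal X$:

a) $\mathbb E[|Y_i|^3\mid\mathbf X_i]$ is uniformly bounded on $\{T_i\le h_0\}$;

b) $\mu_a(t)=\mathbb E[Y_i\mid T_i=t,A_i=a]$ is $p+1$ times continuously differentiable on $[0,h_0]$.

The next assumption is used only to evaluate the variance. Let $\mathbf X_{ij}=(X_z)_{z\in J_i\cup J_j}$ and
$$
\gamma_{ij}^{ab}(x)=\mathbb E\big[(Y_i(a)-\bar m_a)(Y_j(b)-\bar m_b)\mid\mathbf X_{ij}=x\big].
$$

**Assumption 5 (Covariance regularity).** The conditional variance $\sigma_a^2(x)=\operatorname{Var}[Y_i(a)\mid\mathbf X_i=x]$ is common to the stratum and continuous within distance $h_0$ of $\mathcal B$. For $j\in N_i\setminus\{i\}$, the vector $\mathbf X_{ij}$ has a density $f_{ij}$. The functions $f_{ij}$ and $\gamma_{ij}^{ab}$ are uniformly bounded and, in each dimension, equicontinuous.

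**Central limit theorem.** Put $\bar\Gamma_a=\mathbb E\hat\Gamma_a$ and $c_a=\mu_a^{(p+1)}(0)/(p+1)!$. Define
$$
\nu_{ia}=Y_i-r(U_i)^\top\bar\Gamma_a^{-1}\mathbb E\langle Y\rangle_a,\qquad
W_i=\sum_a a\,I_{ia}K(U_i)\,e_1^\top\bar\Gamma_a^{-1}r(U_i)\,\nu_{ia}.
$$
The fixed-bandwidth bias and variance of DAF are
$$
B(h)=\sum_a a\,c_a\,e_1^\top\bar\Gamma_a^{-1}\mathbb E\langle U^{p+1}\rangle_a,\qquad
V(h)=\frac1{n_h}\operatorname{Var}\sum_iW_i .
$$
Their limits involve the kernel constants
$$
\Gamma=\int Krr^\top d\lambda,\qquad \theta=\int K(u)r(u)u^{p+1}d\lambda(u),\qquad \Psi=\int K^2rr^\top d\lambda
$$
and the boundary integrals
$$
\omega_a=\int_{\mathcal B}\big[\sigma_a^2+(m_a-\bar m_a)^2\big]f,\qquad
\gamma_n^{ab}=\frac1{n_\phi}\sum_i\sum_{j\in N_i\setminus\{i\}}\int_{\mathcal B_{ij}^{ab}}\gamma_{ij}^{ab}f_{ij}.
$$

**Theorem 2 (Asymptotic normality).** *Let Assumptions 1–4 hold, with $h\to0$, $n_\phi h^s\to\infty$ and $h=O\big(n_\phi^{-1/(2p+2+s)}\big)$.*

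*(i) We have $B(h)=(c_+-c_-)\,e_1^\top\Gamma^{-1}\theta+o(1)$ and $V(h)=O(1)$. Along any subsequence on which $V(h)\to V\ge0$,*
$$
\sqrt{n_\phi h^s}\,\big(\hat\tau-\tau-h^{p+1}B(h)\big)\xrightarrow{d}\mathcal N(0,V).
$$
*Consequently, if $\liminf V(h)>0$,*
$$
\sqrt{n_\phi h^s}\;\frac{\hat\tau-\tau-h^{p+1}B(h)}{\sqrt{V(h)}}\xrightarrow{d}\mathcal N(0,1).
$$

*(ii) If Assumption 5 also holds, then*
$$
V(h)=\frac{\omega_++\omega_-+\gamma_n^{++}+\gamma_n^{--}-2\gamma_n^{+-}}{\bar f^{\,2}}\;e_1^\top\Gamma^{-1}\Psi\Gamma^{-1}e_1+o(1). \tag{2}
$$

*Proof.* See Appendix A.3.

### 5.3 Comparison with the Original Statement

Theorem 2 of DAF is the case $p=1$, and their Supplementary Section S.4 treats general $p$. They assume fourth conditional moments, $p+2$ derivatives, a bounded third moment of the degrees and a bounded average number of walks of length three. Their hypotheses imply ours under three conventions that their proof also uses.

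1. The score space is a box, as in their parametrization of the boundary.
2. The share of the stratum in the population is bounded away from zero, so population degree bounds apply within it. Some such condition is needed, since their bounds allow complete dependence among $n^{1/4}$ out of $n$ units.
3. They write $\gamma_{ij}^{ab}$ as a conditional covariance plus $(m_a(\mathbf X_i)-\bar m_a)(m_b(\mathbf X_j)-\bar m_b)$, which takes $\mathbb E[Y_i(a)\mid\mathbf X_{ij}]=m_a(\mathbf X_i)$. Their regularity conditions then give Assumption 5. Part (i) does not need this convention.

The conclusions differ in the domain of the covariance integrals. For every choice of $a,b$, DAF integrate over the whole joint boundary
$$
\mathcal B_{ij}=\{x:x_{J_i}\in\mathcal B_i,\ x_{J_j}\in\mathcal B_j\},
$$
and they assume that the resulting averages converge. Formula (2) integrates over its subset $\mathcal B_{ij}^{ab}$. In the standard cases the relation is simple.

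**Corollary 1.** *(a) Suppose $\mathcal B_{ij}$ has codimension greater than $s$ for all dependent $i\ne j$, as it does for every direct effect. Then all $\gamma_n^{ab}$ vanish and (2) is the formula of DAF. Its limit is positive if $\sigma_\pm^2>0$ on $\mathcal B$.*

*(b) Suppose $G_i$ is the number of treated neighbors, their fraction, or the indicator that there is at least one, and let $d\ge d'$ and $g\ge g'$. Then $\gamma_n^{++}$ and $\gamma_n^{--}$ equal the corresponding terms of DAF, whereas $\gamma_n^{+-}=0$.*

*Proof.* See Appendix A.4.

**Remark (The correction is necessary).** Let units come in pairs, each the other's only neighbor, with exposure equal to the partner's treatment. Let the scores be independent and uniform on $[-1,1]$. In each pair, let all potential outcomes of one member equal $\varepsilon$ and all those of the other equal $-\varepsilon$. Here $\varepsilon$ is standard normal, independent across pairs and of the scores. Compare $(1,1)$ with $(0,0)$.

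All the hypotheses of DAF's Theorem 2 hold, as do the three conventions. The boundary is the origin, $s=2$, and $\bar f=\omega_\pm=1/4$. Their three covariance integrals all equal $-1/4$ and cancel, so the printed limiting variance is positive. However, a unit on either side has its partner on the same side and at the same distance. Their outcomes cancel, and $\hat\tau=0$ whenever the fits are defined. Formula (2) correctly gives zero. The example also shows that the standardized statement requires the condition that the variance be nondegenerate.

If the correlation between partners is $\varrho>-1$ instead of $-1$, the true limit is $1+\varrho$ times the printed one. The discrepancy is therefore not confined to degenerate cases.

## 6 Conclusions

The asymptotic theory of the distance-based estimator reduces to one fact: to leading order, a unit or a pair of units in the estimation window has exactly $s$ relevant scores near the cutoff. This determines the rate, the kernel constants and the pairs whose covariance survives. The correction it brings affects only the closed form of the limiting variance. The normal approximation with the fixed-bandwidth variance $V(h)$, on which DAF base their inference, holds whenever that variance is nondegenerate.

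## Appendix

Section A.1 proves the integral formula, and Section A.2 deduces Theorem 1 from it. Section A.3 proves the normal approximation and Theorem 2. Section A.4 is needed only for the comparison with DAF.

### A.1 Integrals Near the Boundary

**Lemma 1.** *Let $i,j\in\mathcal V$, possibly equal, let $J=J_i\cup J_j$, and let $k_1,k_2$ be window functions. Suppose $[-h_0,h_0]\subset\mathcal X$. Let $\psi$ be a function on $\mathcal U=\{x\in\mathcal X^J:T_i,T_j\le h_0\}$, bounded by $M$ and with modulus of continuity $w$. Then, for $0<h\le h_0$,*
$$
\left|\,h^{-s}\int_{\mathcal U}I_{ia}I_{jb}\,k_1(T_i/h)\,k_2(T_j/h)\,\psi\,dx-\int k_1k_2\,d\lambda\int_{\mathcal B_{ij}^{ab}}\psi\,\right|\le C\,\big(Mh+w(h)\big),
$$
*where $C$ depends only on $q$, $\mathcal X$, $k_1$ and $k_2$.*

*Proof.* **Distance.** If $x\in O(\pi)$ and $A_i(\pi)\neq0$, then
$$
T_i(x)=\min\{\|x_F\|:F\text{ switches }i\text{ at }\pi\}. \tag{3}
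$$
To see this, work in $\mathcal X^{J_i}$. The closure of the opposite region contains $\mathcal B_i$ and is the union of the sets $\overline{O(\pi^F)}$ over these $F$. The point of $\overline{O(\pi^F)}$ nearest to $x$ is obtained by setting $x_F=0$, and it lies in $\ell(\pi,F)\subset\mathcal B_i$.

**Counting.** Let $E$ be the set of $x\in\mathcal X^J$ with more than $s$ coordinates in $[-h,h]$. Since $|J|\le2q$, its volume is at most $Ch^{s+1}$. We claim that, for $x\notin E$,
$$
I_{ia}I_{jb}\,k_1(T_i/h)\,k_2(T_j/h)=\sum_{(\pi,F)\in\mathcal P_{ij}^{ab}}\mathbf 1\big(x\in O(\pi)\big)\,(k_1k_2)(\|x_F\|/h). \tag{4}
$$
Let $\pi$ be the pattern of $x$, and let $F_x=\{z\in J:|x_z|\le h\}$, so that $|F_x|\le s$. Suppose $F$ switches $i$ or $j$ at $\pi$ and $\|x_F\|\le h$. Then $F\subseteq F_x$ and $|F|\ge s$, so $F=F_x$. By (3), both sides of (4) therefore vanish unless $(\pi,F_x)\in\mathcal P_{ij}^{ab}$ and $\|x_{F_x}\|\le h$. In that case $T_i=T_j=\|x_{F_x}\|$, and the two sides agree.

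**Integration.** Both sides of (4) are bounded by $C$ everywhere and, by (3), vanish outside $\mathcal U$. Replacing the left side by the right side thus changes the integral by at most $CMh^{s+1}$. In the term $(\pi,F)$, replacing $\psi(x)$ by its value at $x_F=0$ costs at most $Ch^sw(h)$. The integral of that term then factors, and the substitution $x_F=hv$ gives
$$
h^s\int k_1k_2\,d\lambda\int_{\ell(\pi,F)}\psi .
$$

These face integrals add up to the integral over $\mathcal B_{ij}^{ab}$, because distinct members $(\pi,F)$ and $(\pi',F')$ of $\mathcal P_{ij}^{ab}$ have faces with null intersection. Indeed, at least $s+1$ coordinates vanish on the intersection unless $F=F'$ and $\pi=\pi'$ outside $F$. In that case $\pi'\ne\pi$ would differ from $\pi^F$ in fewer than $s$ entries. This is impossible, since $\pi'$ and $\pi^F$ place $i$ on opposite sides. ∎

### A.2 Identification

*Proof of Theorem 1.* Apply Lemma 1 with $j=i$, $b=a$, $k_1=k$ and $k_2=\mathbf 1_{[0,1]}$. The choices $\psi=f$ and $\psi=m_af$ are uniformly continuous and give the two limits in (1). Dividing the second by the first, with $k=\mathbf 1_{[0,1]}$, gives $\mathbb E[Y_i\mid A_i=a,T_i\le h]\to\bar m_a$. ∎

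### A.3 Asymptotic Normality

**Lemma 2.** *Let $\xi_i$ be centered real variables with a dependency graph whose neighborhoods are $N_i$, and suppose $\mathbb E|\xi_i|^3\le\beta$. Put $S=\sum_i\xi_i$, $v=\operatorname{Var}S$ and $\Delta=\beta\sum_i|N_i|^2$. Then, for all real $t$,*
$$
\big|\mathbb Ee^{\mathrm itS}-e^{-vt^2/2}\big|\le\tfrac32|t|^3\Delta .
$$

*Proof.* Let $\chi(t)=\mathbb Ee^{\mathrm itS}$. Let $R_i$ and $R_{ij}$ be the sums of the $\xi_k$ over $N_i$ and over $N_i\cup N_j$. By Hölder's inequality, $\mathbb E|\xi_i\xi_j\xi_k|$ and $\mathbb E|\xi_i\xi_j|\,\mathbb E|\xi_k|$ are at most $\beta$.

The variable $\xi_i$ is centered and independent of $S-R_i$, and $|1-e^{-\mathrm iy}-\mathrm iy|\le y^2/2$. Hence
$$
\chi'(t)=\mathrm i\sum_i\mathbb E\big[\xi_i(1-e^{-\mathrm itR_i})e^{\mathrm itS}\big]
=-t\sum_i\sum_{j\in N_i}\mathbb E\big[\xi_i\xi_je^{\mathrm itS}\big]+\epsilon(t),\qquad|\epsilon(t)|\le\tfrac12t^2\Delta .
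$$
Likewise, $\xi_i\xi_j$ is independent of $S-R_{ij}$, so
$$
\big|\mathbb E[\xi_i\xi_je^{\mathrm itS}]-\mathbb E[\xi_i\xi_j]\chi(t)\big|
=\big|\mathbb E\big[(\xi_i\xi_j-\mathbb E\xi_i\xi_j)(1-e^{-\mathrm itR_{ij}})e^{\mathrm itS}\big]\big|
\le2|t|\beta\,(|N_i|+|N_j|).
$$
Summed over $i$ and $j\in N_i$, the terms $\mathbb E[\xi_i\xi_j]$ give $v$, and the bounds give $4|t|\Delta$. Thus $|\chi'(t)+vt\chi(t)|\le\frac92t^2\Delta$. The claim follows from
$$
\chi(t)-e^{-vt^2/2}=\int_0^te^{-v(t^2-u^2)/2}\big(\chi'(u)+vu\chi(u)\big)\,du. \qquad ∎
$$

*Proof of Theorem 2.* **Moments.** Applying (1) entry by entry gives
$$
\bar\Gamma_a\to\bar f\,\Gamma,\qquad \mathbb E\langle U^{p+1}\rangle_a\to\bar f\,\theta,\qquad \mathbb E\langle Y\rangle_a\to\bar f\,\bar m_a\Gamma e_1 .
$$
The matrix $\Gamma$ is positive definite because $K>0$ on $[0,1)$. This gives the limit of $B(h)$, and also
$$
\bar\Gamma_a^{-1}\mathbb E\langle Y\rangle_a\to\bar m_ae_1. \tag{5}
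$$

Let $H_i=(1+|Y_i|)\mathbf 1(A_i\ne0,\,T_i\le h)$. By (1) and Assumption 4a, $\mathbb EH_i^2\le\mathbb EH_i^3=O(h^s)$ uniformly in $i$. If each $Z_i$ is a function of the data of unit $i$ with $|Z_i|\le CH_i$, the Cauchy–Schwarz inequality gives
$$
\operatorname{Var}\sum_iZ_i=\sum_i\sum_{j\in N_i}\operatorname{Cov}(Z_i,Z_j)\le O(h^s)\sum_i|N_i|=O(n_h).
$$
This applies to $W_i$ and to the entries of $I_{ia}K(U_i)r(U_i)r(U_i)^\top$ and $I_{ia}K(U_i)r(U_i)\nu_{ia}$. The last vectors have a common mean by Assumption 1, and it is zero by the definition of $\nu_{ia}$. Hence
$$
\mathbb EW_i=0,\qquad V(h)=O(1),\qquad \hat\Gamma_a-\bar\Gamma_a=o_p(1),\qquad \sqrt{n_h}\,\langle\nu_a\rangle_a=O_p(1). \tag{6}
$$

**Bias.** By Taylor's theorem, uniformly in $u\in[0,1]$,
$$
\mu_a(hu)=r(u)^\top\alpha_a+h^{p+1}\big(c_au^{p+1}+o(1)\big),
$$
where the vector $\alpha_a=\alpha_a(h)$ has first entry $\mu_a(0)$. Since $\mathbb E\langle Y\rangle_a=\mathbb E\langle\mu_a(hU)\rangle_a$,
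$$
e_1^\top\bar\Gamma_a^{-1}\mathbb E\langle Y\rangle_a=\mu_a(0)+h^{p+1}\big(c_a\,e_1^\top\bar\Gamma_a^{-1}\mathbb E\langle U^{p+1}\rangle_a+o(1)\big).
$$
Comparison with (5) shows that $\mu_a(0)=\bar m_a$. With probability tending to one, $\hat\Gamma_a$ is invertible and
$$
\hat\Gamma_a^{-1}\langle Y\rangle_a=\bar\Gamma_a^{-1}\mathbb E\langle Y\rangle_a+\hat\Gamma_a^{-1}\langle\nu_a\rangle_a .
$$
The last two displays, (6) and $n_hh^{2p+2}=O(1)$ give
$$
\sqrt{n_h}\,\big(\hat\tau-\tau-h^{p+1}B(h)\big)=n_h^{-1/2}\sum_iW_i+o_p(1). \tag{7}
$$

**Normality.** Apply Lemma 2 to $\xi_i=W_i/\sqrt{n_h}$. Here $v=V(h)$ and $\beta=O(h^sn_h^{-3/2})$, so $\Delta=O(n_h^{-1/2})\to0$ by Assumption 3. Lévy's continuity theorem and (7) give the limit $\mathcal N(0,V)$ along any subsequence on which $V(h)\to V$. If $\liminf V(h)>0$, every subsequence has a further subsequence of this kind with $V>0$. This gives the standardized limit and proves (i).

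**Variance.** Let $L(u)=e_1^\top\Gamma^{-1}r(u)K(u)/\bar f$, a multiple of the usual equivalent kernel (Fan and Gijbels, 1996), and put
$$
W_i^0=\sum_a a\,I_{ia}L(U_i)\big(Y_i(a)-\bar m_a\big).
$$
By (5) and $\bar\Gamma_a\to\bar f\Gamma$, we have $|W_i-W_i^0|\le o(1)H_i$, with a nonrandom factor common to all units. By Cauchy–Schwarz, $\mathbb E[W_iW_j]=\mathbb E[W_i^0W_j^0]+o(h^s)$ uniformly in $i,j$.

Now condition on $\mathbf X_{ij}$ and apply Lemma 1 with $k_1=k_2=L$ and $\psi=\gamma_{ij}^{ab}f_{ij}$. When $j=i$, only the terms with $a=b$ occur, and $\psi=[\sigma_a^2+(m_a-\bar m_a)^2]f$. By Assumption 5 and compactness, all these functions have a common bound and a common modulus of continuity. Therefore, uniformly over $i$ and $j\in N_i$,
$$
h^{-s}\,\mathbb E[W_iW_j]=\int L^2d\lambda\;\sum_{a,b}ab\int_{\mathcal B_{ij}^{ab}}\gamma_{ij}^{ab}f_{ij}+o(1).
$$
Sum over these $O(n_\phi)$ pairs and divide by $n_\phi$. The left side becomes $V(h)$. On the right, the pairs with $j=i$ contribute $\omega_++\omega_-$. The others contribute $\gamma_n^{++}+\gamma_n^{--}-2\gamma_n^{+-}$, since $\gamma_n^{+-}=\gamma_n^{-+}$ by symmetry of the graph. Finally, $\int L^2d\lambda=e_1^\top\Gamma^{-1}\Psi\Gamma^{-1}e_1/\bar f^{\,2}$. This proves (2). ∎

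### A.4 The Variance in Standard Cases

*Proof of Corollary 1.* (a) The set $\mathcal B_{ij}$ is null and contains every $\mathcal B_{ij}^{ab}$, so the covariance terms vanish in both formulas. The remaining constant is positive when $\sigma^2_\pm>0$. For a direct effect, $s=1$ and every set that switches a unit contains that unit. Hence $x_i=x_j=0$ on $\mathcal B_{ij}$, which has codimension at least two.

(b) Under these mappings, a smallest change from side $-$ to side $+$ only turns treatments on. Thus, if $|F|=s$ and $F$ switches a unit at $\pi$, then $\pi_F\equiv1$ when the unit is on side $+$, and $\pi_F\equiv0$ when it is on side $-$. It follows that $\mathcal P_{ij}^{+-}$ is empty.

The set $\mathcal B_{ij}$ is a finite union of sets $\{x:x_{J_i}\in\ell(\pi,F),\ x_{J_j}\in\ell(\pi',F')\}$, where $F$ and $F'$ are switching sets. Since $\ell(\pi,F)=\ell(\pi^F,F)$, we may take $A_i(\pi)=A_j(\pi')=+$. Such a set is null unless $F=F'$, $|F|=s$, and $\pi=\pi'$ on $(J_i\cap J_j)\setminus F$. In that case both patterns equal $1$ on $F$, so they combine into one pattern on $J_i\cup J_j$, which forms with $F$ a member of $\mathcal P_{ij}^{++}$. Reversing the entries in $F$ gives a member of $\mathcal P_{ij}^{--}$ with the same face. Hence $\mathcal B_{ij}^{++}=\mathcal B_{ij}^{--}=\mathcal B_{ij}$ up to null sets. ∎
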